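# A Sharp, Dimension-Free Variance Gap Between Markov-Chain Score Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Score climbing minimizes the inclusive Kullback-Leibler (KL) divergence $D$ with gradients estimated by Markov chains. A budget of $N$ proposals can be spent on one chain or on $N$ parallel chains. The known lower bound on the excess variance of one chain contains a covariance of unknown sign, which can cancel its KL term. We remove this covariance for Gaussian variational families and a class of targets that contains all log-concave densities, Student densities with more than four degrees of freedom, and bounded perturbations of these. For the mean-field family, the excess variance is at least $c\,\sigma^2\min\{1,(e^D-1)/N\}$, where $\sigma^2$ is the posterior variance of the score and $c$ does not depend on the dimension. This is optimal up to the constant for every dimension, every $N\ge2$ and every $D$. For $D\ge1$ the bound holds in every direction and for every Gaussian family. We also show that no exact reweighting of one chain and its proposals, including Rao-Blackwellization, reduces the variance by more than a constant factor until $N$ is of order $e^D$.

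## 1 INTRODUCTION

Let $\pi$ be a posterior density on $\mathbb R^d$, known up to normalization. Variational inference (VI) approximates it by a member $q_\lambda$ of a tractable family. We consider the inclusive objective

$$D=D_{\rm KL}(\pi\,\|\,q_\lambda)=\mathbb E_\pi[\log w],\qquad w=\pi/q_\lambda . \tag{1}$$

Its gradient is an expectation under $\pi$. Score climbing estimates this gradient with a Markov chain whose proposals come from $q_\lambda$ [Naesseth et al., 2020, Ou and Song, 2020].

Anonymous [2022] proposed advancing $N$ chains by one step each, in place of advancing one chain by $N$ steps. Theorem 2 of that paper quantifies the variance $C_{\rm gap}$ saved in this way. For a centered score $\Delta$ with variance $\sigma^2$, it gives, asymptotically as $N\to\infty$,

$$C_{\rm gap}\ge\frac2N\Big[\sigma^2(e^D-1)+{\rm Cov}_\pi(\Delta^2,w)\Big]. \tag{2}$$

A large saving follows only if the covariance is negligible, and the authors name this as the limitation of their analysis. The limit $N\to\infty$ also excludes the regime $N\ll e^D$, which is typical early in VI.

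The closest later result is that of Brown [2026], who extends the importance sampling analysis of Chatterjee and Diaconis [2018] to independent Metropolis-Hastings (IMH). It places the necessary chain length at $e^{(1+o(1))D}$. It assumes that $\log w$ concentrates around $D$, and it concerns the worst bounded test function, so it gives no lower bound for the score.

We prove a finite-$N$ version of (2) with no covariance term. It requires a shape condition on $\pi$, and we show that some condition is necessary. It does not require bounded weights, bounded scores, or concentration of $\log w$.

- ➤ We determine the smallest possible variance gap in terms of $N$ and $D$, up to a dimension-free constant (**Section 3.2**).
- ➤ We show that every estimator that exactly reweights one chain and its proposals needs $N\gtrsim e^D$ to reduce the variance substantially (**Section 3.3**).
- ➤ We deduce that the same budget is needed for a longer chain to reduce the worst-case bias substantially (**Section 3.4**).
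- ➤ We test the sharpness of the bounds on explicit examples (**Section 4**).

## 2 BACKGROUND

**Notation** Fix $\lambda$ and write $q=q_\lambda$. The score is $s(z)=\nabla_\lambda\log q_\lambda(z)$, so that $\nabla_\lambda D=-\mathbb E_\pi s$. Put

$$f=\log w,\qquad \Delta=s-\mathbb E_\pi s,\qquad \Sigma=\mathbb E_\pi[\Delta\Delta^\top],\qquad \sigma^2={\rm tr}\,\Sigma .$$

We write $\mathbb V$ for a covariance matrix and $\succeq$ for the positive semidefinite order. The total variation distance between $\pi$ and $q$ is ${\rm TV}=\mathbb E_\pi(1-1/w)_+$.

**The Three Estimators** From the state $z$, the IMH kernel $K$ proposes $z'\sim q$ and accepts it with probability $\min\{1,w(z')/w(z)\}$. Let $N\ge2$.

- The *sequential state estimator* $g_{\rm seq}$ averages $s$ over $N$ successive IMH states.
- The *parallel state estimator* $g_{\rm par}$ averages $s$ over $N$ independent chains after one step each.
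- The *single state estimator* $g_{\rm single}$ uses conditional importance sampling (CIS). It selects one point among the current state and $N$ independent proposals, with probabilities proportional to $w$, and evaluates $s$ there. Its Rao-Blackwellized version $g_{\rm RB}$ returns the corresponding weighted average.

**Stationarity** As in Theorem 2 of Anonymous [2022], chains start from $\pi$, except in Section 3.4. Then $\mathbb V[g_{\rm single}]=\Sigma$ and $\mathbb V[g_{\rm par}]=\Sigma/N$. The variance gap is the matrix

$$C_{\rm gap}=\mathbb V[g_{\rm seq}]-\mathbb V[g_{\rm par}].$$

## 3 THE GAP BETWEEN ONE CHAIN AND MANY

### 3.1 MOTIVATION AND OVERVIEW

**Motivating Example** For arbitrary targets, a large divergence does not force a large gap.

**Proposition 1.** *Let $q=\mathcal N(0,1)$, parametrized by its mean and standard deviation. Let $\pi=(1-\alpha)\mathcal N(0,1)+\alpha\,\mathcal N(0,\epsilon^2)$ with $\alpha,\epsilon\in(0,1)$. For fixed $\alpha$, $D\to\infty$ as $\epsilon\to0$. Nevertheless, for all $N$ and $\epsilon$,*

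$$C_{\rm gap}\preceq\alpha\Sigma,\qquad (C_{\rm gap})_{11}\le\frac{2\,\Sigma_{11}}{(1-\alpha)^2N}.$$

*Proof.* Appendix A.7.

The example shows two obstructions. A set of small probability may account for most of $D$, and the score may nearly vanish where the weights are large. The following condition excludes both.

**Assumption 1.** The density $q_\lambda$ is a nondegenerate Gaussian whose mean and covariance are differentiable in $\lambda$. The target vanishes outside an open convex set $\Omega$, on which

$$\pi=e^{h}\,\varphi^{-(d+\nu)} .$$

Here $\nu>4$, $\varphi$ is positive and convex, and $h$ is continuous with $|h|\le B$.

For $h=0$, these targets are the $(-1/\nu)$-concave measures of Borell [1974]. Every log-concave density $e^{-V}$ qualifies, with $\nu=5$, $B=0$ and $\varphi=e^{V/(d+5)}$. Examples are logistic regression with a log-concave prior and Gaussian process classification with fixed hyperparameters. Multivariate Student densities qualify when they have more than four degrees of freedom, which is exactly when the score of a scale parameter has finite variance. The factor $e^h$ allows multimodality.

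Throughout, $c$ and $C$ are positive constants that depend **only on $\nu$ and $B$** and may change between occurrences. For log-concave targets they can be taken universal.

**Overview of the Argument** We show that

❶ for any target, the gap dominates a weighted second moment of the score (Proposition 2);

❷ under Assumption 1, $w\ge e^{D-1/4}$ on a set of probability at least $c$ (Proposition 3);

❸ the score, being a quadratic polynomial, cannot be small throughout such a set (Lemma 3).

Step ❷ is the main difficulty.

### 3.2 VARIANCE OF THE SEQUENTIAL STATE ESTIMATOR

**Proposition 2.** *For any $\pi\ll q$, any $s\in L^2(\pi)$ and any $N\ge2$,*

$$\frac{N-1}{N}\,\mathbb E_\pi[\rho_N\Delta\Delta^\top]\preceq C_{\rm gap}\preceq\frac{N-1}{N}\,\Sigma,\qquad \rho_N=\frac{2(w-1)_+}{N+2(w-1)_+}.$$

*Proof.* Appendix A.1.

This bound has no remainder term. Multiplying it by $N$ and letting $N\to\infty$ recovers (2), since $(w-1)_+\ge w-1$ and $\mathbb E_\pi w\ge e^D$.

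**Distribution of the Log-Weight** The next result controls the upper tail of $f$ by the spread of $f$ on any set of given probability.

**Proposition 3.** *Under Assumption 1, $D<\infty$. If $\pi(a\le f\le b)\ge\theta>0$, then*

$$\mathbb E_\pi(f-b)_+^2\le C\,\frac{1-\theta}{\theta^4}\Big(b-a+\log\frac e\theta\Big)^2. \tag{3}$$

*Consequently:*

*(i) $\pi(f\ge D-\tfrac14)\ge c$;*

*(ii) $\pi(f\le b)\le C\sqrt{(b+\log D)/D}$ whenever $b\ge1$ and $D\ge1$;*

*(iii) ${\rm TV}\ge c\min\{1,D\}$.*

*Proof.* Appendix A.3.

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $d\ge1$ and $N\ge2$.*

*(a) For every Gaussian variational family,*

$$C_{\rm gap}\succeq c\,\min\{1,D\}^4\,\min\Big\{1,\frac{e^D-1}{N}\Big\}\,\Sigma .$$

*(b) For the mean-field family, parametrized by means and standard deviations,*

$${\rm tr}\,C_{\rm gap}\ge c\,\sigma^2\min\Big\{1,\frac{e^D-1}{N}\Big\}.$$

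*(c) Conversely, for every Gaussian $q$ and every $D>0$, some log-concave target at divergence $D$ satisfies*

$$C_{\rm gap}\preceq\min\Big\{1,\frac{2(e^D-1)}{N}\Big\}\,\Sigma\qquad\text{for all }N\ge 2 .$$

*Proof.* Appendix A.4 proves (a) and (b). Section 4 proves (c).

In particular, $\mathbb V[g_{\rm seq}]\succeq c\min\{N,e^D\}\,\mathbb V[g_{\rm par}]$. The ratio of the two variances never exceeds $N$. Thus, when $N\le e^D$, the parallel estimator attains a constant fraction of the largest possible advantage in every direction.

### 3.3 VARIANCE OF OTHER ONE-CHAIN ESTIMATORS

One might hope to close the gap by making better use of the proposals. Call $g=\sum_{i=0}^N\omega_i\,s(z_i)$ a *one-chain estimator* if $z_0\sim\pi$, each of $z_1,\dots,z_N$ has marginal law $q$, and the random weights satisfy $\omega_i\ge0$, $\sum_i\omega_i=1$ and

$$\mathbb E\sum_{i=0}^N\omega_i\,\phi(z_i)=\mathbb E_\pi\phi\qquad\text{for all measurable }\phi\ge0. \tag{4}$$

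The points and weights may depend on each other in any way. The definition covers $g_{\rm single}$, $g_{\rm RB}$ and $g_{\rm seq}$. It also covers any $\pi$-invariant multiple-try or antithetic scheme that selects among the current state and draws from $q$. Jensen's inequality gives $\mathbb V[g]\preceq\Sigma$.

**Theorem 2.** *Under Assumption 1, the following hold for $N\ge2$.*

*(a) If $N\le c\,e^D$, every one-chain estimator has $\mathbb V[g]\succeq c\,\Sigma$.*

*(b) If $D\ge1$, every one-chain estimator has*

$$\mathbb V[g]\succeq\Big[1-C\Big(\frac{\log(ND)}{D}\Big)^{1/2-2/\nu}\Big]\Sigma .$$

*(c) For all $N$ and $D$, $\mathbb V[g_{\rm RB}]\succeq c\min\{1,e^D/N\}\,\Sigma$.*

*Proof.* Appendix A.5.

Part (b) identifies the exact leading constant. If $D\to\infty$ and $\log N=o(D)$, every one-chain estimator has asymptotically the variance of a single posterior draw. This is $N$ times the variance of the parallel estimator, and the convergence is uniform in the dimension.

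### 3.4 BIAS OF THE SEQUENTIAL STATE ESTIMATOR

Now let the chains start from a law $\eta$, with $q$ still fixed. For a direction $v$, define the worst-case bias

$${\rm Bias}_v[g]=\sup\big\{|v^\top(\mathbb E_\eta g-\mathbb E_\pi s)|:\ \chi^2(\eta\,\|\,\pi)\le1\big\}.$$

**Corollary 1.** *Under Assumption 1, if $D\ge1$, then for every $v$*

$${\rm Bias}_v[g_{\rm par}]\le\sqrt{v^\top\Sigma v},\qquad {\rm Bias}_v[g_{\rm seq}]\ge c\min\{1,e^D/N\}\sqrt{v^\top\Sigma v}.$$

*Proof.* Appendix A.6.

For $N\le e^D$, the parallel estimator therefore gains a factor of order $N$ in variance and loses at most a constant factor in worst-case bias.

## 4 EVALUATIONS

We evaluate the bounds analytically on three log-concave examples.

**Truncated Gaussian** Let $\pi$ be $q$ conditioned on a half-space of $q$-probability $e^{-D}$. Its divergence from $q$ is $D$. A proposal is accepted exactly when it falls in the half-space, and it is then an independent draw from $\pi$. The lag-$k$ autocovariance of the score is $(1-e^{-D})^k\Sigma$, so

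$$C_{\rm gap}=\frac2N\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)(1-e^{-D})^k\,\Sigma\preceq\min\Big\{1,\frac{2(e^D-1)}N\Big\}\Sigma .$$

This proves Theorem 1(c).

**Small Perturbation of a Gaussian** Theorem 1(a) needs some extra factor as $D\to0$. Take $q=\mathcal N(0,I_2)$ in the full-rank family, so that $P=z_1z_2$ is a direction of the score. Let $w\propto\exp(\delta^2\beta(z/\delta))$, where $\beta\ge0$ is nonzero, smooth, radial, supported in the unit disc, and satisfies $\nabla^2\beta\preceq I$. Then $D\asymp\delta^6$ as $\delta\to0$.

The rejection probability $r$ is radial, is $O(\delta^2)$, and vanishes for $|z|>\delta$. By symmetry $K^kP=r^kP$. The gap in this direction is therefore $O(\delta^8/N)=O(D^{4/3}/N)$, while $\mathbb E_\pi P^2\to1$.

**Narrow Gaussian** Theorem 2 of Anonymous [2022] also states a bound involving the exclusive divergence. That bound has no covariance-free version. Take $q=\mathcal N(0,1)$, $\pi=\mathcal N(0,\epsilon^2)$ with $\epsilon<1$, and $\Delta=z$. Since $w\le1/\epsilon$, we have $K(z,\cdot)\ge\epsilon\pi$ and hence $NC_{\rm gap}\le2\sigma^2/\epsilon$. In contrast, $D_{\rm KL}(q\|\pi)\sim1/(2\epsilon^2)$ as $\epsilon\to0$.

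The example also contradicts that bound as stated, with the constant $\mathbb E_q\Delta^2$ from its proof. As $\epsilon^2\downarrow1/2$, its term ${\rm Cov}_q(\Delta^2,1/w)$ tends to $+\infty$, while its other leading terms and $\sup_N NC_{\rm gap}$ stay bounded.

## 5 RELATED WORKS

**Score Climbing** Kim et al. [2022] analyze the three schemes as instances of Markov chain gradient descent. They give upper bounds on the gradient variance under bounded weights and bounded scores. Separating the schemes requires lower bounds, and Gaussian scores are unbounded.

**Independence Samplers** The bound (2) builds on Smith and Tierney [1996] and Tan [2006]. Deligiannidis and Lee [2018] characterize when the asymptotic variance of IMH is finite. Proposition 2 is a finite-$N$ counterpart of these results, proved by the type of operator comparison used for Peskun ordering [Tierney, 1998]. Deligiannidis et al. [2024] bound the bias under moment conditions on $w$, and Bertholom et al. [2026] order several multiple-try kernels and find their exact uniform rates.

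**Sample Size and KL Divergence** Chatterjee and Diaconis [2018] and Brown [2026] obtain both necessary and sufficient sample sizes on general spaces when $\log w$ concentrates. Our proof of Theorem 2 borrows their device of isolating a set of large weights that proposals seldom reach. We address only necessity, under Assumption 1. In that setting we obtain the threshold $c\,e^D$ for the score itself, even when concentration fails. It fails, for example, for $q=\mathcal N(0,1)$ and increasingly wide centered Gaussian targets, where $f/D$ tends in law to $\chi^2_1$.

**Convex Measures** Our dimension reduction is the localization lemma of Lovász and Simonovits [1993]. Lemma 3 is a known type of polynomial inequality [Carbery and Wright, 2001, Fradelizi, 2009], which we prove for completeness. For isotropic log-concave $\pi$ and standard Gaussian $q$, Meckes and Meckes [2013, Proposition 7] bound $D$ by ${\rm TV}$ times a factor of order at least $d\log(d+1)$. They estimate $\log\pi$ and $\log q$ separately. Inequality (3) retains the cancellation between the two, which is why Proposition 3(iii) is dimension-free.

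## 6 DISCUSSIONS

Under Assumption 1, the conclusion obtained by dropping the covariance in (2) is correct up to a constant, once it is capped at the variance of one draw. This holds in every direction for $D\ge1$, and in total variance for every $D$ in the mean-field family.

The analysis has several limits. The constants are not optimized and give no useful numerical guarantee at budgets such as $N=10$. We do not know the best power of $\min\{1,D\}$ in Theorem 1(a); it lies between $1/3$ and $4$. We do not claim that Assumption 1 holds for hierarchical posteriors. Finally, like the theorem it improves, our result concerns one gradient estimate at fixed $\lambda$. Successive estimates are correlated, so a comparison of entire optimization runs needs a separate argument.

# Appendix

## A PROOFS

Inner products and norms of functions are those of $L^2(\pi)$. We prove matrix inequalities by fixing a direction $v$ and working with $P=v^\top\Delta$. Under Assumption 1, $P$ is a polynomial of degree at most two.

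### A.1 PROOF OF PROPOSITION 2

The kernel $K$ is a self-adjoint contraction on $L^2(\pi)$. It is the sum of multiplication by the rejection probability $r$ and an operator $K_0$ with kernel $\min\{1/w(z),1/w(z')\}$ relative to $\pi$. For $u\in L^2(\pi)$,

$$\langle u,K_0u\rangle=\int_0^\infty\big(\mathbb E_\pi[u\,1\{1/w>t\}]\big)^2dt\ge0 .$$

Also $1-r(z)\le\mathbb E_q[w]/w(z)=1/w(z)$. Hence $0\preceq R_0\preceq K\preceq I$, where $R_0$ is multiplication by $(1-1/w)_+$.

Stationarity gives

$$v^\top C_{\rm gap}v=\frac2N\langle P,\Phi(K)P\rangle,\qquad \Phi(x)=\sum_{k\ge1}a_kx^k,\quad a_k=(1-k/N)_+ . \tag{5}$$

On $[0,1]$ we have $\Phi(x)\le(N-1)x/2$, which proves the upper bound.

For the lower bound, let

$$\Psi(x)=\frac{(N-1)x}{N-(N-2)x}=\sum_{k\ge1}b_kx^k,\qquad b_k=\Big(1-\frac1N\Big)\Big(1-\frac2N\Big)^{k-1}.$$

Both $(a_k)$ and $(b_k)$ sum to $(N-1)/2$. The sequence $a_k-b_k$ vanishes at $k=1$, is concave on $\{1,\dots,N\}$, and is nonpositive for $k\ge N$. It is thus nonnegative up to some index $k_0$ and nonpositive afterwards. For $x\in[0,1]$, it follows that

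$$\Phi(x)-\Psi(x)\ge x^{k_0}\sum_k(a_k-b_k)=0 .$$

The function $\Psi$ is operator monotone on $[0,1]$. It is linear for $N=2$, and otherwise it is an increasing affine function of $(N-(N-2)x)^{-1}$. Therefore $\Phi(K)\succeq\Psi(K)\succeq\Psi(R_0)$. Finally, $\frac2N\Psi((1-1/w)_+)=\frac{N-1}N\rho_N$. ∎

### A.2 REDUCTION TO ONE DIMENSION

Assumption 1 is in force in Appendices A.2 to A.6.

**Integrability** The nonempty open sublevel sets of $\varphi$ are convex and have finite volume, so they are bounded. Hence $\varphi$ grows at least linearly. Moreover $\inf\varphi>0$. Otherwise, convexity would give $\varphi=O(t)$ on balls of radius proportional to $t$ as $t\to0$, contradicting the integrability of $\varphi^{-(d+\nu)}$.

Thus $\pi(z)(1+|z|)^{d+\nu}$ is bounded. Quadratic polynomials and $f_+$ therefore lie in $L^2(\pi)$. We also have

$$\pi(w<t)=\mathbb E_q[w\,1\{w<t\}]\le t, \tag{6}$$

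so $f$ is integrable and $D<\infty$.

**Needles** A *needle* is a probability measure $\mu$ on a compact interval $I$ with density $p=e^hp_0$. Here $|h|\le B$, the function $p_0$ is continuous on $I$ and positive in its interior, and $p_0^{-1/(\nu+1)}$ is convex.

A function $F$ on the interior of $I$ is *admissible* for $\mu$ if

$$F=G+\log p,\qquad G=Q-n\log\ell, \tag{7}$$

where $Q$ is a convex polynomial of degree at most two, $n\ge0$, and $\ell$ is affine and positive in the interior of $I$. Both notions are preserved by affine changes of variable and by conditioning on a subinterval, since constants can be absorbed into $p_0$ and $Q$.

We use the following theorem of Lovász and Simonovits [1993], in the form stated by Bobkov and Melbourne [2014, Theorem 1.1].

**Localization Lemma.** *Let $u_1,u_2:\mathbb R^d\to\mathbb R$ be lower semicontinuous and integrable, with positive integrals. Then there are $x,y\in\mathbb R^d$ and a positive affine function $\ell$ on $(0,1)$ such that $\int_0^1u_j((1-t)x+ty)\,\ell(t)^{d-1}dt>0$ for $j=1,2$.*

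**Lemma 1.** *Let $u_1,u_2:\Omega\to\mathbb R$ be lower semicontinuous, locally bounded and $\pi$-integrable, with $\mathbb E_\pi u_j>0$. Then there are a needle $\mu$ on an interval $I$ and an affine map $z:I\to\Omega$ such that $f\circ z$ is admissible and $\mathbb E_\mu[u_j\circ z]>0$ for $j=1,2$.*

*Proof.* Choose a compact convex body $\Omega_0\subset\Omega$ with $\int_{\Omega_0}u_j\pi>0$ for both $j$. Let $M>\max_j\sup_{\Omega_0}|u_j\pi|$. Apply localization to the lower semicontinuous functions that equal $u_j\pi$ in the interior of $\Omega_0$, $-M$ on its boundary, and $0$ outside.

The resulting segment meets the interior of $\Omega_0$, because its integrals are positive. It therefore meets the boundary in at most two points. Restrict it to $\Omega_0$, call its parametrization $z(t)$, and let $p(t)\propto\pi(z(t))\ell(t)^{d-1}$. Both expectations under $p$ are positive.

With $\beta=(d-1)/(\nu+1)$, the function $p_0^{-1/(\nu+1)}$ is proportional to $\varphi(z(t))^{1+\beta}\ell(t)^{-\beta}$. This is convex, because $(x,y)\mapsto x^{1+\beta}y^{-\beta}$ is jointly convex on $(0,\infty)^2$ and increasing in $x$. So $p$ defines a needle. Lastly,

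$$f(z(t))=-\log q(z(t))-(d-1)\log\ell(t)+\log p(t)+\text{const},$$

which has the form (7). ∎

**Lemma 2.** *After an affine change of variable, every needle satisfies*

$$p(t)\le C(1+|t|)^{-\nu-1}. \tag{8}$$

*Proof.* Translate and rescale so that $\max p_0=p_0(0)=1$. The function $p_0$ is unimodal and has integral at most $e^B$. With $T=2e^B$, we get $p_0(\pm T)\le1/2$ whenever the point lies in $I$. For $|t|\ge T$, convexity then gives

$$p_0(t)^{-1/(\nu+1)}\ge1+(2^{1/(\nu+1)}-1)|t|/T .$$

For $|t|\le T$, use $p_0\le1$. ∎

**Lemma 3.** *Let $P$ be a polynomial of degree at most two. Let $\rho:\Omega\to[0,1]$ be continuous, with $\mathbb E_\pi\rho=\theta$. Then*

$$c\,\theta^5\,\mathbb E_\pi P^2\le\mathbb E_\pi[\rho P^2]\le C\,\theta^{1-4/\nu}\,\mathbb E_\pi P^2 .$$

*Proof.* We may assume $\theta>0$. First replace $\pi$ by a needle $\mu$ satisfying (8). Factor $|P|=M\chi_1\chi_2$, where each $\chi_j$ is either $1$ or $|t-\zeta_j|/(1+|\zeta_j|)$ for a complex root $\zeta_j$. Note that $\chi_j\le1+|t|$.

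Let $\epsilon\le1/2$. For a nonconstant factor, the set $\{\chi_j\le\epsilon\}$ has length at most $2\epsilon(1+|\zeta_j|)$, and on this set $1+|t|\ge(1+|\zeta_j|)/2$. By (8), its probability is at most $C\epsilon$. Taking $\epsilon$ to be a small multiple of $\theta$ gives

$$\mathbb E_\mu[\rho P^2]\ge M^2\epsilon^4(\theta-2C\epsilon)\ge cM^2\theta^5 .$$

Splitting at $1+|t|=T:=\theta^{-1/\nu}$ gives

$$\mathbb E_\mu[\rho P^2]\le M^2(T^4\theta+CT^{4-\nu})\le CM^2\theta^{1-4/\nu}.$$

The case $\rho=1$ shows that $\mathbb E_\mu P^2$ is comparable to $M^2$. This proves the lemma for needles.

Suppose that the lower bound fails for $\pi$ with the same $c$. It then also fails with $\theta$ replaced by some $\theta'\in(0,\theta)$. Lemma 1, applied to $\rho-\theta'$ and $(c\theta'^5-\rho)P^2$, produces a needle that violates the bound just proved. For the upper bound, argue in the same way with $\theta'>\theta$ and the functions $\theta'-\rho$ and $(\rho-C\theta'^{1-4/\nu})P^2$. ∎

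### A.3 PROOF OF PROPOSITION 3

We first prove (3) for a needle $\mu$ satisfying (8) and an admissible $F$ with $\mu(a\le F\le b)\ge\theta$. The constants must not depend on the coefficient $n$ in (7), which carries the dimension. Put $S=b-a+\log(e/\theta)\ge1$.

**Step 1: a set on which $G$ is nearly constant.** By (8), $\mu(p<\delta)\le\sqrt\delta\int\sqrt p\le C\sqrt\delta$. Take $\delta$ to be a small multiple of $\theta^2$. Then

$$A=\{a\le F\le b,\ p\ge\delta\}$$

has $\mu(A)\ge\theta/2$. On $A$ we have $\delta\le p\le C$, and so $|G-b|\le CS$.

**Step 2: a point at which the derivatives of $G$ are controlled.** Let $H_j=\{2^{j-1}\le1+|t|<2^j\}$ for $j\ge1$. Some $j$ has $\mu(A\cap H_j)\ge\theta2^{-j-1}$. Put $R=2^j$. By (8), $A\cap H_j$ has Lebesgue measure at least $c\theta R^\nu\ge c\theta R^2$. Hence $A\cap[-R,R]$ contains points $t_1<t_2<t_3<t_4$ with successive gaps at least $\gamma:=c\theta R^2$.

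The function $G$ is convex. On $[t_2,t_3]$, its derivative lies between the slopes of its chords over $[t_1,t_2]$ and $[t_3,t_4]$, so $|G'|\le CS/\gamma$ there. The mean value theorem for $G'$ now gives $\xi\in(t_2,t_3)$ with

$$G(\xi)\le b+CS,\qquad |G'(\xi)|\le CS/\gamma,\qquad G''(\xi)\le CS/\gamma^2 . \tag{9}$$

**Step 3: extrapolation from $\xi$.** For $x>-1$,

$$x-\log(1+x)\le x^2\Big(\frac12+\log_+\frac1{1+x}\Big).$$

This is standard for $x\ge0$, and follows by comparing power series for $x<0$. Apply it with $1+x=\ell(t)/\ell(\xi)$. Both terms of $G''(\xi)=Q''+n(\ell'/\ell(\xi))^2$ are nonnegative, so

$$G(t)\le G(\xi)+G'(\xi)(t-\xi)+G''(\xi)(t-\xi)^2\Big(\frac12+\log_+\frac{\ell(\xi)}{\ell(t)}\Big). \tag{10}$$

The coefficient $n$ now enters only through the quantities bounded in (9).

Since $|t-\xi|\le R(1+|t|)$, we have $|t-\xi|/\gamma\le C(1+|t|)/(\theta R)$. If $\ell$ is nonconstant with zero $t_0$, then $\ell(\xi)/\ell(t)\le1+|t-\xi|/|t-t_0|$. Therefore

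$$\log_+\frac{\ell(\xi)}{\ell(t)}\le\log R+\Lambda(t),\qquad \Lambda(t)=\log(1+|t|)+\log\Big(1+\frac1{|t-t_0|}\Big).$$

If $\ell$ is constant, take $\Lambda=0$. Combining (9) and (10) with $F\le G+C$ and $\log R\le R^2$ gives

$$(F(t)-b)_+\le CS\theta^{-2}(1+|t|)^2(1+\Lambda(t)).$$

Now square and integrate against (8). The integral $\int(1+|t|)^{3-\nu}(1+\Lambda)^2dt$ is bounded uniformly in $t_0$, because $\nu>4$ and $\int_{\mathbb R}\log^2(1+1/|x|)\,dx<\infty$. Thus

$$\mathbb E_\mu(F-b)_+^2\le CS^2\theta^{-4}. \tag{11}$$

**Step 4: the factor $1-\theta$.** For $\theta\le3/4$, (11) already gives (3). For $\theta>3/4$ we use a Calderón-Zygmund stopping argument. Let $U=\{F\notin[a,b]\}$, so that $\mu(U)\le1-\theta<1/4$.

Repeatedly bisect $I$ into intervals of equal probability, stopping at an interval $J$ as soon as $\mu(U\mid J)>1/4$. The stopped intervals are disjoint and have total probability at most $4(1-\theta)$. By martingale convergence they cover $U$ up to a null set. Each has $\mu(U\mid J)\le1/2$, since its parent was not stopped.

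Apply (11) to each $\mu(\cdot\mid J)$, with $1/2$ in place of $\theta$, and sum. Since $(F-b)_+$ vanishes outside $U$, we obtain $\mathbb E_\mu(F-b)_+^2\le C(1-\theta)S^2$. This proves (3) for needles.

**Step 5: return to $\mathbb R^d$.** Take $a'<a$, $b'>b$ and $\theta'\in(0,\theta)$. Let $M'$ be the needle bound for these parameters. If $\mathbb E_\pi(f-b')_+^2>M'$, apply Lemma 1 to the lower semicontinuous functions

$$1\{a'<f<b'\}-\theta'\qquad\text{and}\qquad(f-b')_+^2-M' .$$

The resulting needle contradicts Step 4. Letting $(a',b',\theta')\to(a,b,\theta)$ proves (3).

**Proof of (i).** By (3), there is $C_1\ge1$ such that $\|(f-b)_+\|\le C_1(1+b-a)$ whenever $\pi(a\le f\le b)\ge1/2$. Put $\epsilon=(4C_1)^{-2}$. Choose quantiles $a\le b$ with

$$\pi(f<a)\le\tfrac14\le\pi(f\le a),\qquad \pi(f>b)\le\epsilon\le\pi(f\ge b).$$

Then $\pi(a\le f\le b)\ge1/2$. By Cauchy-Schwarz,

$$D-b=\mathbb E_\pi(f-b)_+-\mathbb E_\pi(b-f)_+\le\sqrt\epsilon\,C_1(1+b-a)-\frac{b-a}4=\frac14 .$$

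Hence $\pi(f\ge D-1/4)\ge\pi(f\ge b)\ge\epsilon$.

**Proof of (ii).** Write $\pi(f\le b)=2\theta$. The claim is immediate if $\theta\le D^{-1/2}$, so assume otherwise. By (6), $\pi(\log\theta\le f\le b)\ge\theta$. Then (3) gives

$$D\le b+C\theta^{-2}\big(b+1+2\log(1/\theta)\big)\le C\theta^{-2}(b+\log D).$$

Solving for $\theta$ proves the claim.

**Proof of (iii).** We may assume ${\rm TV}\le1/8$. If $|f|>1$, then $|1-1/w|>1/2$. Hence $\pi(|f|>1)\le2\,\mathbb E_\pi|1-1/w|\le4\,{\rm TV}$.

Apply (3) with $[a,b]=[-1,1]$ and $\theta=1-4\,{\rm TV}$. This gives $\mathbb E_\pi(f-1)_+^2\le C\,{\rm TV}$. Cauchy-Schwarz on the event $\{f>1\}$ then gives $\mathbb E_\pi(f-1)_+\le C\,{\rm TV}$. Since $\min\{f_+,1\}\le2(1-1/w)_+$, we conclude that $D\le\mathbb E_\pi f_+\le C\,{\rm TV}$. ∎

### A.4 PROOF OF THEOREM 1

Let $\rho_*=\min\{1,4(f-D+\frac12)_+\}$. Proposition 3(i) gives $\mathbb E_\pi\rho_*\ge c$. Since $\rho_*\le1\{w>e^{D-1/2}\}$, Lemma 3 shows that, for every value of $D$,

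$$\mathbb E_\pi\big[P^2\,1\{w>e^{D-1/2}\}\big]\ge c\,\|P\|^2 . \tag{12}$$

**Part (a), $D\ge1$.** On the event in (12), $w-1\ge e^D/5$, and so $\rho_N\ge\frac15\min\{1,e^D/N\}$. Proposition 2 and (12) give the claim.

**Part (a), $D<1$.** For $w\ge1$ we have $N+2(w-1)\le Nw$. Hence $\rho_N\ge\frac2N(1-1/w)_+$, and Proposition 2 gives

$$C_{\rm gap}\succeq\frac1N\,\mathbb E_\pi\big[(1-1/w)_+\Delta\Delta^\top\big]. \tag{13}$$

By Lemma 3 and Proposition 3(iii), the right side dominates $c\,{\rm TV}^5\Sigma/N\succeq cD^5\Sigma/N$. This suffices because $e^D-1\le2D$.

**Part (b).** By part (a), only $D<1$ remains. Let $q=\prod_i\mathcal N(m_i,\tau_i^2)$ and $u_i=(z_i-m_i)/\tau_i$. The score of $(m_i,\tau_i)$ is $\tau_i^{-1}(u_i,u_i^2-1)$.

Let $\bar u_i$ and $\kappa_i$ be the mean and variance of $u_i$ under $\pi$. Data processing and the maximum entropy property of the Gaussian give

$$\tfrac12(\bar u_i^2+\kappa_i-1-\log\kappa_i)\le D<1 .$$

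Hence $|\bar u_i|\le\sqrt2$ and $e^{-3}\le\kappa_i\le5$. With $x=u_i-\bar u_i$, the corresponding block $\Delta_i$ of $\Delta$ satisfies

$$\tau_i^2|\Delta_i|^2=x^2+(x^2+2\bar u_ix-\kappa_i)^2\ge c\qquad\text{for all }x .$$

Indeed, the second term is at least $\kappa_i^2/4$ when $|x|$ is below a small universal constant, and the first term is bounded below otherwise.

For an upper bound, take $\rho=(1+u_i^2)^{-2}$. Since $\mathbb E_\pi u_i^2\le7$, Jensen's inequality gives $\mathbb E_\pi\rho\ge1/64$. Also $\rho u_i^4\le1$. Lemma 3, applied to the polynomial $u_i^2$, yields $\mathbb E_\pi u_i^4\le C$. Thus $\tau_i^2\,\mathbb E_\pi|\Delta_i|^2\le C$.

Summing over $i$ shows that $|\Delta(z)|^2\ge c\sigma^2$ for every $z$. Taking the trace in (13) and using Proposition 3(iii),

$${\rm tr}\,C_{\rm gap}\ge c\sigma^2\,{\rm TV}/N\ge c\sigma^2D/N .$$

As before, $e^D-1\le2D$ completes the proof. ∎

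### A.5 PROOF OF THEOREM 2

Normalize $\|P\|=1$ and put $X=\sum_i\omega_iP(z_i)$. By (4), $\mathbb EX=0$, so $v^\top\mathbb V[g]v=\mathbb EX^2$.

For $L\ge N$, let $Y=P(z_0)1\{w(z_0)>L\}$ and $m=\mathbb EY^2\le1$. Applying (4) to $\phi=P^21\{w>L\}$ gives

$$\mathbb E[(1-\omega_0)Y^2]=\mathbb E\sum_{i\ge1}\omega_i\phi(z_i)\le N\,\mathbb E_q\phi\le Nm/L .$$

By Cauchy-Schwarz and (4),

$$\Big|\mathbb E\sum_{i\ge1}\omega_iP(z_i)Y\Big|\le\Big(\mathbb E\sum_{i\ge1}\omega_iP(z_i)^2\Big)^{1/2}\big(\mathbb E[(1-\omega_0)Y^2]\big)^{1/2}\le\sqrt{Nm/L}.$$

Thus $\mathbb E[XY]\ge m-Nm/L-\sqrt{Nm/L}$. Since $\mathbb E[XY]\le(m\,\mathbb EX^2)^{1/2}$, we obtain

$$(\mathbb EX^2)^{1/2}\ge\sqrt m-2\sqrt{N/L}, \tag{14}$$

which is also trivially true when $m=0$.

**Part (a).** Take $L=e^{D-1/2}$. By (12), $m\ge c$. If $Ne^{-D}$ is below a sufficiently small constant, then $L\ge N$ and the right side of (14) is at least $\sqrt m/2$.

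**Part (b).** Take $L=ND$ and $\rho=\min\{1,(1+\log L-f)_+\}$, so that $\rho\ge1\{w\le L\}$. Proposition 3(ii) gives $\mathbb E_\pi\rho\le C\sqrt{\log(ND)/D}$. The upper bound of Lemma 3 then gives

$$1-m\le C\big(\log(ND)/D\big)^{1/2-2/\nu}.$$

By (14), $\mathbb EX^2\ge m-4/\sqrt D$. The term $4/\sqrt D$ is absorbed by enlarging $C$.

**Part (c).** Here $X=\sum_iw(z_i)P(z_i)/\sum_iw(z_i)$, and the $z_i$ are independent. Define

$$u_0=\frac{Pw}{w+N},\qquad u=u_0-\mathbb E_qu_0,\qquad Z=\sum_{i=0}^Nu(z_i),\qquad J=\mathbb E_\pi\frac{P^2w}{w+N}.$$

The expectation of a symmetric function of $(z_0,\dots,z_N)$ can be computed under $q^{\otimes(N+1)}$, after multiplying the function by $\frac1{N+1}\sum_iw(z_i)$. For $XZ$, this cancels the denominator of $X$. The cross terms vanish because $\mathbb E_qu=0$, so $\mathbb E[XZ]=\mathbb E_\pi[Pu]=J$. Also,

$$\mathbb EZ^2=\mathbb E_\pi u^2+N\,\mathbb E_qu^2\le2\,\mathbb E_\pi u_0^2+(N+2)\,\mathbb E_qu_0^2\le2\,\mathbb E_\pi\big[u_0^2(1+N/w)\big]=2J .$$

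Cauchy-Schwarz gives $\mathbb EX^2\ge J/2$, and (12) gives $J\ge c\min\{1,e^D/N\}$. ∎

### A.6 PROOF OF COROLLARY 1

The bias of the parallel estimator is $\langle d\eta/d\pi-1,KP\rangle$, whose absolute value is at most $\|P\|$.

The bias of the sequential estimator is $\mathbb E_\eta u$, where $u=\frac1N\sum_{k=1}^NK^kP$. Since $K\succeq0$, equation (5) and Theorem 1(a) give

$$\|P\|\,\|u\|\ge\langle P,u\rangle\ge\tfrac12v^\top C_{\rm gap}v\ge c\min\{1,e^D/N\}\,\|P\|^2 .$$

Assume $P\ne0$. After changing the sign of $v$ if necessary, $\|u_+\|\ge\|u\|/\sqrt2$. The function $1+(u_+-\mathbb E_\pi u_+)/\|u_+\|$ is nonnegative, with mean one and variance at most one under $\pi$. Take it as $d\eta/d\pi$. Since $\mathbb E_\pi u=0$, the resulting bias is $\mathbb E_\eta u=\|u_+\|$. ∎

### A.7 PROOF OF PROPOSITION 1

Write $w=1-\alpha+\alpha w_\epsilon$, where $w_\epsilon$ is the density of $\mathcal N(0,\epsilon^2)$ relative to $q$. Bounding $w$ below by each of its two summands gives

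$$D\ge(1-\alpha)\log(1-\alpha)+\alpha\log\alpha+\alpha D_{\rm KL}(\mathcal N(0,\epsilon^2)\,\|\,q)\to\infty .$$

Since $w\ge1-\alpha$, we have $\pi(dz)K(z,dz')\ge(1-\alpha)\,q(dz)q(dz')$. Hence

$$\langle u,(I-K)u\rangle\ge(1-\alpha)\,{\rm Var}_q\,u\qquad\text{for all }u\in L^2(\pi). \tag{15}$$

The score is $s=(z,z^2-1)$. Under $\mathcal N(0,\epsilon^2)$, the second moment of $v^\top s$ is

$$v_1^2\epsilon^2+v_2^2(3\epsilon^4-2\epsilon^2+1)\le v_1^2+2v_2^2={\rm Var}_q(v^\top s).$$

Therefore $\|P\|^2\le{\rm Var}_qP$. By (5) and (15), $v^\top C_{\rm gap}v\le\langle P,KP\rangle\le\alpha\|P\|^2$. This is the first bound.

For the second, take $P=z$, $u=\sum_{k=0}^{N-1}K^kP$ and $\Gamma=\langle P,u\rangle$. Positivity of $K$ gives $N(C_{\rm gap})_{11}\le2\Gamma$ and

$$\langle u,(I-K)u\rangle=\langle u,(I-K^N)P\rangle\le\Gamma .$$

Since $\mathbb E_q[wP]=0$, Cauchy-Schwarz and (15) give

$$\Gamma^2=\big(\mathbb E_q[wP(u-\mathbb E_qu)]\big)^2\le\mathbb E_q[z^2w^2]\,\frac{\Gamma}{1-\alpha}.$$

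By convexity, $\mathbb E_q[z^2w^2]\le1-\alpha+\alpha\,\epsilon(2-\epsilon^2)^{-3/2}\le1$. Hence $\Gamma\le1/(1-\alpha)$. The claim follows because $\Sigma_{11}\ge1-\alpha$. ∎
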